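\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm, amsmath, amssymb, algorithm, algpseudocode, tikz}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\Grow}{\textsc{Grow}}
\newcommand{\Scan}{\textsc{Scan}}
\newcommand{\from}{\operatorname{from}}

\title{Reaching Efficiency in Linear Time in the\\ Roommates Problem with Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the roommates problem with strict preferences, we give a deterministic algorithm that turns any matching into an efficient matching under which no agent is worse off. On a word RAM its running time is linear in the length of the preference lists, and hence $O(n^2)$ for $n$ agents. This bound was previously known for testing whether a matching is efficient.
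\end{abstract}

\section{Introduction}
In the roommates problem of \citet{gale1962}, the members of a single group are to be divided into pairs according to their preferences over one another. In many applications a matching is already in place and can be changed only if nobody loses. \citet{morrill2010} argued that Pareto efficiency is then the appropriate goal. This raises two computational questions: whether the current matching is efficient, and, if it is not, how to find an efficient matching that Pareto dominates it. We show that under strict preferences the second question can be answered as quickly as the first.

Several tests of efficiency are known. The test of \citet{aziz2013} takes $O(n^3)$ time for $n$ agents, and that of \citet{morrill2010} takes $O(n^2)$ time when everyone has a partner. \citet{abraham2004} gave a linear-time test for matchings of mutually acceptable agents. Our starting point is the theorem of \citet{kuwahara2025}, which gives an $O(n^2)$ test under strict preferences even when some agents are single or have unacceptable partners. A later version of that paper \citep{kuwahara2026} allows ties and returns one Pareto improvement in $O(n^{5/2})$ time, or less on sparse instances. That improvement need not be efficient.

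The bounds for reaching efficiency are larger than linear. \citet{aziz2013} do so in cubic time. The best bound we know of comes from minimizing the sum of ranks over the matchings that leave nobody worse off. This is a weighted perfect matching problem, which the algorithm of \citet{duan2018} solves in $O(L\sqrt{n}\log n)$ time. Here $L\le n^2$ is the total length of the preference lists, each cut off just after the agent's current assignment. Both methods also allow ties.

We reach efficiency in deterministic $O(L)$ time on a word RAM, in the full strict-preference model of \citet{kuwahara2025} (Theorem \ref{thm:main}). In terms of $n$ alone, the bound falls from $O(n^{5/2}\log n)$ to $O(n^2)$, which no deterministic algorithm can improve (Proposition \ref{prop:lower}). The output equals the input exactly when the input is efficient, so the test of \citet{kuwahara2025} is a special case. The output is moreover the result of a serial dictatorship, in an order chosen by the algorithm, over the matchings that leave nobody worse off. As a consequence, a largest efficient matching of mutually acceptable agents with strict preferences costs one unweighted matching computation plus linear time (Corollary \ref{cor:maximum}).

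We combine two known tools. The first is a depth-first search for the blossoms of \citet{edmonds1965}. The version we use is essentially the modified depth-first search of \citet{blum2015}, and is related to that of \citet{gabow1991}. We analyze it by counting odd sets, as in \citet{tutte1947}. The second is Gale's top trading cycles \citep{shapley1974}, implemented as in \citet{abraham2004house}. A directed graph on odd sets like the one in which we trade is also used by \citet{kuwahara2026}, and our treatment of single agents resembles the chains of \citet{abdulkadiroglu1999}. The new point is that no search has to be repeated after a trade. If the search follows the preference lists, then the path it records to each vertex of a blossom can be rematched permanently once a trade enters the blossom at that vertex. The rest of the blossom then splits into smaller blossoms that have already been found.

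\section{Preliminaries}\label{sec:preliminaries}
Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge 2$. Agent $i$ has a strict linear order $\succ_i$ on $N$, in which $i$ itself stands for being single. We write $j\succeq_i k$ if $j\succ_i k$ or $j=k$. A \emph{matching} is an involution $\mu:N\to N$. A matching $\nu\neq\mu$ \emph{Pareto dominates} $\mu$ if $\nu(i)\succeq_i\mu(i)$ for every $i$, and an undominated matching is \emph{efficient}.

Fix the current matching $\mu$. A matching $\nu$ is \emph{admissible} if it equals or Pareto dominates $\mu$. Put
\[
L=\sum_{i\in N}\bigl|\{j\in N: j\succeq_i\mu(i)\}\bigr|,\qquad\text{so that}\quad n\le L\le n^2 .
\]
Preferences are given as lists, best first. Entries below $\mu(i)$ are never read and may be omitted. Time is measured on a word RAM with words of $\Theta(\log n)$ bits.

Following \citet{morrill2010} and \citet{kuwahara2025}, we use a graph $G$ on $N$:
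\begin{itemize}
\item Distinct agents $i$ and $j$ are adjacent if $j\succeq_i\mu(i)$ and $i\succeq_j\mu(j)$.
\item Agent $i$ has a self-loop if $i\succeq_i\mu(i)$.
\end{itemize}
The adjacency lists of $G$, in order of preference, can be built in $O(L)$ time. First collect for each $i$ the agents whose truncated lists contain $i$. Then, for each $i$ in turn, mark these agents and filter the list of $i$.

A \emph{pairing} of a graph is a set $Q$ of pairwise disjoint edges, where a self-loop is an edge with one vertex. We write $Q(w)$ for the partner of a covered vertex $w$, and call $Q$ \emph{perfect} if it covers every vertex. We identify the admissible matchings with the perfect pairings of $G$.

Consider any graph in which each vertex $w$ has a strict order $\succ_w$ on its neighbors. A \emph{choice} $(w,y)$ is an edge $wy$ with a distinguished end $w$, the \emph{chooser}. A \emph{choice sequence} $\sigma$ is a sequence of choices with pairwise disjoint edges. We write $\sigma\subseteq Q$ if a pairing $Q$ contains all these edges. We say that $\sigma$ \emph{withstands} $Q$ if either $\sigma\subseteq Q$, or the first choice $(w,y)$ of $\sigma$ with $wy\notin Q$ is such that $Q$ covers $w$ and $y\succ_w Q(w)$. We will often use the following rule: a concatenation $\sigma\tau$ withstands $Q$ provided that $\sigma$ does and, in case $\sigma\subseteq Q$, so does $\tau$.

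\section{Algorithm}\label{sec:algorithm}
We begin with a sufficient condition for efficiency. In a \emph{serial dictatorship} over a set of matchings, the agents take turns, and each keeps only those remaining matchings that it likes best.

\begin{lem}\label{lem:certificate}
Suppose that the edges of a choice sequence $\sigma$ form an admissible matching $\nu$, and that $\sigma$ withstands every admissible matching. Then $\nu$ is efficient. It is also the result of the serial dictatorship over the admissible matchings in which the choosers of $\sigma$ move first, in their order in $\sigma$.
\end{lem}
\begin{proof}
A matching that Pareto dominates $\nu$ is admissible and omits an edge of $\sigma$. The chooser of the first omitted edge is worse off than under $\nu$, a contradiction. For the second claim, let $(w,y)$ be a choice of $\sigma$. Among the admissible matchings containing all earlier choices, none gives $w$ a better partner than $y$, and $\nu$ gives $y$. The claim follows by induction.
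\end{proof}

We construct such a sequence in three stages. We first describe a search of a graph without self-loops, then use it to trade in such a graph, and finally remove the self-loops of $G$.

Let $H$ be a graph without self-loops in which every vertex strictly orders its neighbors. Fix a perfect pairing of $H$. We call its edges \emph{special}, and the two ends of a special edge are \emph{mates} and form a \emph{special pair}. A \emph{search} starts with all vertices unvisited and makes one or more successive calls of \Grow\ (Algorithm \ref{alg:search}) on unvisited vertices. It builds vertex sets called \emph{blossoms}, which may be singletons. A blossom $B$ has a \emph{base} $b(B)\in B$ and a \emph{stem} $s(B)\notin B$, and these are mates.

\begin{algorithm}[ht]
\caption{Search in Order of Preference}
\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Grow}{$u$}
  \State Mark $u$ and its mate $v$ as visited
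  \State Open a blossom $B=\{v\}$ with $b(B)=v$ and $s(B)=u$
  \State \Call{Scan}{$v$}
  \State Close $B$ and declare it free
\EndProcedure
\Procedure{Scan}{$w$}
  \For{each neighbor $y$ of $w$, best first} \Comment{$w$ \emph{examines} $y$}
    \If{$y$ is unvisited}
      \State $\from(v)\gets(w,y)$, where $v$ is the mate of $y$
      \State \Call{Grow}{$y$}
    \ElsIf{$y$ lies in a free blossom $K$}
      \State Add $K\cup\{s(K)\}$ to the current blossom; $K$ is no longer free\label{line:absorb}
      \State $\from(s(K))\gets(w,y)$
      \State \Call{Scan}{$s(K)$}
    \EndIf
  \EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

The \emph{current} blossom is the open blossom that was opened last. In line \ref{line:absorb} it \emph{absorbs} $K$, and $K$ becomes its \emph{child}. A vertex is \emph{active} while its scan is running and \emph{finished} afterwards. We regard an examination, together with the updates up to the start of the scan that it triggers, as a single event. The periods during which two blossoms are open are nested or disjoint. The following facts are immediate by induction on time.
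\begin{itemize}
\item[(F1)] The open and the free blossoms are pairwise disjoint. Their union is the set of active or finished vertices, and the other visited vertices are their stems. In particular, no vertex is scanned twice.
\item[(F2)] A blossom $B$ is the disjoint union of $\{b(B)\}$ and the sets $K\cup\{s(K)\}$ over its children $K$. Thus it consists of $b(B)$ and the special pairs $\{b(K),s(K)\}$ of its proper descendants, and $|B|$ is odd. Two blossoms intersect only if one is a descendant of the other.
\item[(F3)] Only the current blossom changes, and a vertex belongs to it whenever it examines a neighbor. All vertices of a closed blossom are finished. A vertex that has been examined is visited.
\end{itemize}
A vertex is \emph{old for $B$} if it is $s(B)$ or was visited before $B$ was opened. All other vertices are \emph{new for $B$}.

\begin{lem}\label{lem:search}
The following hold throughout a search.
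\begin{itemize}
\item[(a)] Every child of a blossom $B$ is opened after $B$, and every vertex of $B$ is new for $B$.
\item[(b)] No vertex outside a free blossom has examined a vertex inside it.
\item[(c)] No edge joins two disjoint closed blossoms.
\item[(d)] If $B$ is closed and $z\in B\setminus\{b(B)\}$, then both vertices of $\from(z)$ lie in $B$.
\end{itemize}
\end{lem}
\begin{proof}
(a) We use induction on time. Suppose that $B$ absorbs $K$ when $w\in B$ examines $y\in K$. The vertex $y$ examined $w$ before $K$ was closed, so $w$ had been visited by then. As $w$ is new for $B$, the blossom $K$ was closed after $B$ was opened. Since $B$ is still open, $K$ was also opened after $B$. Hence $s(K)$ and, by induction, all vertices of $K$ are new for $B$.

(b) We again use induction on time. A free blossom is absorbed as soon as one of its vertices is examined, so it suffices to consider the moment at which a blossom $K$ is closed. Suppose that some $z\notin K$ has examined some $y\in K$. This happened while $K$ was open: $y$ is new for $K$, and an examination that opens $K$ is directed at $s(K)\neq y$. At that time $z$ belonged to the current blossom, and so to no open blossom that was opened before $K$. Those blossoms have not changed since. By (F1), just before $K$ is closed, $z$ lies in a free blossom $K'$ disjoint from $K$. But $y$ is finished and has examined $z$, contrary to (b) for $K'$.

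(c) When the later of the two is closed, it is free and all vertices of the other are finished. Apply (b).

(d) The vertex $z$ is the base or the stem of a proper descendant $K$ of $B$. By (a), $K$ was opened while $B$ was open, so $\from(z)=(w,y)$ is defined. We have $y=s(K)$ or $y\in K$, and hence $y\in B$. Since $w$ examined $y$ before $B$ was closed, (b) gives $w\in B$.
\end{proof}

The search records choice sequences. Suppose that the scan of $x$ begins while $B$ is open. By Lemma \ref{lem:search}(a), this holds in particular for every $x\in B$. The scans running at that moment, from that of $b(B)$ inward, belong to vertices
\[
b(B)=x_0,\ x_1,\ \dots,\ x_k=x,\qquad\text{where}\quad \from(x_j)=(x_{j-1},y_j).
\]
We define $\sigma(B,x)$ by concatenating the following steps for $j=1,\dots,k$.
\begin{itemize}
\item If $x_j$ is a base, so that $y_j$ is its mate, step $j$ is the single choice $(x_{j-1},y_j)$.
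\item If $x_j$ is the stem of a blossom $K_j$, so that $y_j\in K_j$, step $j$ is the choice $(x_{j-1},y_j)$ followed by $\sigma(K_j,y_j)$.
\end{itemize}
In the second case the scan of $y_j$ begins before that of $x$, so the recursion is well founded. Let $R(B,x)$ consist of $x$ and the vertices covered by $\sigma(B,x)$. Figure \ref{fig:example} gives an example. It also shows why one cannot simply rematch along the first alternating cycle found and remove its agents.

\begin{figure}[ht]
\centering
\begin{minipage}{0.42\textwidth}
\centering
\begin{tikzpicture}
\node[circle, draw] (1) at (0,0) {1};
\node[circle, draw] (2) at (0,2.2) {2};
\node[circle, draw] (3) at (2,3) {3};
\node[circle, draw] (4) at (2,1.3) {4};
\node[circle, draw] (5) at (4,0) {5};
\node[circle, draw] (6) at (4,3) {6};
\foreach \a/\b in {1/2,3/4,5/6} \draw[line width=2.8pt] (\a) -- (\b);
\foreach \a/\b in {2/3,2/4,4/5,3/6,1/5} \draw[double distance=2pt] (\a) -- (\b);
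\end{tikzpicture}
\end{minipage}
\begin{minipage}{0.3\textwidth}
\centering
\begin{tabular}{c|l}
agent & list\\ \hline
1 & 5, 2\\
2 & 3, 4, 1\\
3 & 2, 6, 4\\
4 & 2, 5, 3\\
5 & 1, 4, 6\\
6 & 3, 5
\end{tabular}
\end{minipage}
\caption{Black edges are special. The call $\Grow(1)$ builds $B=\{2,3,4,5,6\}$ with children $\{4\}$ and $\{6\}$, and $\sigma(B,5)=((2,4),(3,6))$. The first alternating cycle encountered is $3,4,5,6$. It gives the matching $\{12,36,45\}$, which is dominated by $\{15,24,36\}$.}
\label{fig:example}
\end{figure}

\begin{lem}\label{lem:structure}
Suppose that the scan of $x$ begins while $B$ is open, and let $R=R(B,x)$.
\begin{itemize}
\item[(a)] $\sigma(B,x)$ is a choice sequence that does not cover $x$, and $R\setminus\{b(B)\}$ is a union of special pairs. Also, $b(B)\in R$.
\item[(b)] If $B$ has been closed and $x\in B$, then $R\subseteq B$, and every blossom $K\subseteq B$ that meets $R$ has its base in $R$.
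\item[(c)] Consider a moment at which the scan of $x$ is the innermost running call. Let $F_1,\dots,F_r$ be the free blossoms opened after $B$, and let $A$ be the set of their stems. Then the visited vertices that are new for $B$ are partitioned into
\[
R,\quad A,\quad F_1,\dots,F_r,\quad\text{and a set } C .
\]
The set $C$ is a union of special pairs. All vertices of $C,F_1,\dots,F_r$ are finished, and no edge joins two of these $r+1$ sets.
\end{itemize}
\end{lem}
\begin{proof}
We use induction on the time at which the scan of $x$ begins. For $j\ge1$, put $S_j=\{y_j,x_j\}$ if $x_j$ is a base, and $S_j=R(K_j,y_j)\cup\{x_j\}$ if $x_j$ is a stem. By induction, $S_j$ is a union of special pairs, and in the second case $S_j\subseteq K_j\cup\{s(K_j)\}$.

(a) While $x$ is active, so are all the $x_j$. In the first case, $S_j$ therefore consists of the stem and the base of an open blossom that was opened after $B$. In the second case, $K_j$ is a child of $B$ or of such an open blossom. By (F1) and (F2), the sets $\{x_0\},S_1,\dots,S_k$ are pairwise disjoint. Step $j$ covers each vertex of $\{x_{j-1}\}\cup(S_j\setminus\{x_j\})$ exactly once. Hence $R=\{x_0\}\cup S_1\cup\dots\cup S_k$, and (a) follows.

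(b) Applying Lemma \ref{lem:search}(d) to $x_k,\dots,x_1$ in turn shows that all $x_j$ and $y_j$ lie in $B$. If $x_j=s(K_j)$, then $K_j$ is a descendant of $B$ by (F2). Thus $R\subseteq B$.

Now let $K\subsetneq B$ be a blossom that meets $R$. Note that $x_0\notin K$. If $K$ contains some $x_j$, take the least such $j$. Then $x_j=b(K)$ by Lemma \ref{lem:search}(d). Otherwise $K$ meets some $S_j$ but does not contain $x_j$. A blossom that contains a stem also contains its mate, so $x_j$ is not a base. Hence $K$ meets $R(K_j,y_j)\subseteq K_j$ and does not contain $s(K_j)$. By (F2), $K\subseteq K_j$, and the induction hypothesis gives $b(K)\in R(K_j,y_j)\subseteq R$.

(c) An open or free blossom that was opened before $B$ has not changed since $B$ was opened, so its vertices and its stem are old for $B$. Let $O$ consist of $B$, the open blossoms opened after $B$, and the stems of the latter. By (F1) and Lemma \ref{lem:search}(a), the visited new vertices are partitioned into $O,A,F_1,\dots,F_r$. The proof of (a) shows that $R\subseteq O$. Put $C=O\setminus R$. Both $O$ and $R$ consist of $b(B)$ and special pairs, so $C$ is a union of special pairs. The active vertices of $O$ are $x_0,\dots,x_k$. They include the bases of the open blossoms opened after $B$, so $R$ contains the stems of these blossoms. Therefore every vertex of $C$ is finished. The vertices of each $F_i$ are finished by (F3), and the absence of edges follows from Lemma \ref{lem:search}(b).
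\end{proof}

The next lemma is the reason for scanning in order of preference.

\begin{lem}\label{lem:withstand}
Suppose that the scan of $x$ begins while $B$ is open. Let $U$ be the set of vertices whose scans begin while $B$ is open and before that of $x$. Then $\sigma(B,x)$ withstands a pairing $Q$ of $H$ in each of the following cases.
\begin{itemize}
\item[(a)] $Q$ pairs every vertex of $U$ with a vertex that is new for $B$.
\item[(b)] $B$ has been closed, $x\in B$, and $Q$ contains a perfect pairing of $H[B\setminus\{x\}]$.
\end{itemize}
\end{lem}
\begin{proof}
We prove both parts by induction on the time at which the scan of $x$ begins.

(a) Suppose that $Q$ contains steps $1,\dots,j-1$. We show that step $j$ withstands $Q$. Write $w=x_{j-1}$ and $Z=R(B,w)\setminus\{w\}$. The earlier steps cover exactly $Z$, so no edge of $Q$ leaves $Z$. Apply Lemma \ref{lem:structure}(c) to $w$, just before $w$ examines $y_j$, and put $F_0=C\cup\{w\}$. The sets $F_0,F_1,\dots,F_r$ are disjoint odd subsets of $U$. They are covered by $Q$, so an odd number of edges of $Q$ leaves each of them.

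Consider an edge of $Q$ that leaves $F_i$, where $i\ge1$. Its other end is visited, because the vertices of $F_i$ are finished, and is new for $B$ by assumption. It lies neither in $Z$, nor in $C$, nor in another of $F_1,\dots,F_r$. Hence
\begin{equation}\label{eq:leaving}
\text{every edge of $Q$ that leaves one of $F_1,\dots,F_r$ ends in $A\cup\{w\}$.}
\end{equation}

Suppose that $Q(w)\succ_w y_j$. Then $w$ has already examined $Q(w)$, so every vertex of $F_0$ has examined its partner in $Q$. Each of these partners is visited, new for $B$ and outside $Z$. By Lemma \ref{lem:search}(b), it is also outside $F_1,\dots,F_r$. Together with \eqref{eq:leaving}, this shows that every edge of $Q$ leaving one of $F_0,\dots,F_r$ ends in $A$. There are at least $r+1$ such edges, but $|A|=r$. This contradiction proves that $y_j\succeq_w Q(w)$.

It remains to treat the case in which $Q(w)=y_j$ and $x_j=s(K_j)$. The free blossom $K_j$ is about to be absorbed by $B$ or by a blossom opened later. By Lemma \ref{lem:search}(a), it is one of $F_1,\dots,F_r$. By \eqref{eq:leaving}, at most $r+1$ edges of $Q$ leave these $r$ sets in total. An odd number leaves each, so exactly one does. For $K_j$ this edge is $wy_j$. Thus $Q$ contains a perfect pairing of $H[K_j\setminus\{y_j\}]$, and $\sigma(K_j,y_j)$ withstands $Q$ by part (b) of the induction hypothesis.

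(b) Let $Q'$ consist of the edges of $Q$ inside $B\setminus\{x\}$ and the special edges that do not meet $B$. It covers every vertex except $x$ and $s(B)$, neither of which lies in $U$. A vertex of $U\cap B$ is paired inside $B$, and so with a new vertex. A vertex of $U\setminus B$ belongs to a blossom opened after $B$. It was therefore visited after $B$ was opened, and so was its mate. Thus (a) applies to $Q'$. By Lemma \ref{lem:structure}, all choices of $\sigma(B,x)$ lie in $B\setminus\{x\}$, where $Q$ and $Q'$ agree. Hence $\sigma(B,x)$ withstands $Q$ as well.
\end{proof}

We now turn to trading. Call \Grow\ on unvisited vertices until all of $H$ is visited. We then maintain the set $X$ of vertices not yet covered by a choice, and a family of \emph{live} blossoms such that
\begin{equation}\label{eq:live}
\text{$X$ is the disjoint union of the sets $B\cup\{s(B)\}$ over the live blossoms $B$.}
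\end{equation}
Initially $X$ contains all vertices and the live blossoms are the free ones, so \eqref{eq:live} holds by (F1). For a live blossom $B$, let $t(B)$ be the best neighbor of $s(B)$ among those that lie in live blossoms. It exists because $b(B)$ is such a neighbor. We say that $B$ \emph{points to} the live blossom containing $t(B)$. If $X\ne\emptyset$, a \emph{trading step} proceeds as follows.
\begin{enumerate}
\item Find a cycle of pointers $B_1\to\dots\to B_k\to B_{k+1}=B_1$, where $k=1$ is allowed. Put $t_i=t(B_i)$ and $R_i=R(B_{i+1},t_i)$.
\item Output the choices $(s(B_1),t_1),\dots,(s(B_k),t_k)$, followed by $\sigma(B_{i+1},t_i)$ for $i=1,\dots,k$. Remove the covered vertices from $X$.
\item In the live family, replace each $B_{i+1}$ by the maximal blossoms contained in $B_{i+1}\setminus R_i$.
\end{enumerate}

\begin{lem}\label{lem:trading}
A trading step preserves \eqref{eq:live}. Its output is a choice sequence that withstands every perfect pairing of $H[X]$, where $X$ is taken before the step.
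\end{lem}
\begin{proof}
By Lemma \ref{lem:structure}, the output is a choice sequence that covers exactly the stems $s(B_i)$ and the sets $R_i\subseteq B_{i+1}$. The set $B_{i+1}\setminus R_i$ is the union of the pairs $\{b(K),s(K)\}$ over the descendants $K$ of $B_{i+1}$ with $b(K)\notin R_i$. By Lemma \ref{lem:structure}(b), these are exactly the descendants disjoint from $R_i$. By (F2), their pairs make up the disjoint sets $K\cup\{s(K)\}$ over the maximal such $K$. This proves \eqref{eq:live}.

Let $Q$ be a perfect pairing of $H[X]$. The live blossoms are odd and, by Lemma \ref{lem:search}(c), pairwise nonadjacent. Each of them therefore sends an edge of $Q$ to the stem of a live blossom. There are as many such stems as live blossoms. Hence every such stem is paired into a live blossom, and exactly one edge of $Q$ leaves each live blossom. The first fact gives $t_i\succeq_{s(B_i)}Q(s(B_i))$ for all $i$, so the first $k$ choices withstand $Q$. If $Q$ contains them all, the second fact shows that $Q$ contains a perfect pairing of each $H[B_{i+1}\setminus\{t_i\}]$. Lemma \ref{lem:withstand}(b) completes the proof.
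\end{proof}

Before trading, we must dispose of the self-loops of $G$. For this we maintain a set $W\subseteq N$ and a perfect pairing $M$ of $G[W]$ whose edges, other than self-loops, belong to $\mu$. Initially $W=N$ and $M=\mu$. Suppose that some $i\in W$ has a self-loop in $G$, and let $v=M(i)$. A \emph{clearing step} first deletes from $M$ the edge at $v$ and, if $v\ne i$, adds the self-loop at $i$. Now $M$ covers exactly $W\setminus\{v\}$. Call an agent \emph{vacant} if $M$ covers it by a self-loop. We obtain a \emph{modified graph} $G'$ from $G[W]$ as follows.
\begin{enumerate}
\item The edges of $M$ other than self-loops are special.
\item Each self-loop of $G[W]$, say at $z$, is replaced by a path $z,a_z,a_z'$ through two added vertices, with $a_za_z'$ special. In the order of $z$, the vertex $a_z$ takes the place of $z$.
\item Each vacant agent $y$ is joined by a special edge to an added vertex $y'$, and $v$ is joined by a special edge to an added vertex $u$. These added neighbors are ranked last.
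\end{enumerate}
The orders of the added vertices are arbitrary. The graph $G'$ has no self-loops, and its special edges form a perfect pairing. We call the vertices $a_z'$ and $y'$ \emph{exits}.

Start a search of $G'$ with $\Grow(u)$, which opens a blossom $B$ with base $v$. Stop as soon as the scan of an exit $x$ begins. The only neighbor of an exit is its mate. Hence the search stops exactly when some agent $z$ first examines a vacant agent or $a_z$. This happens at the latest when $v$ examines $i$ (if $v\ne i$) or $a_v$ (if $v=i$). Until then, only agents are scanned.

The clearing step outputs the sequence $\tau$ obtained from $\sigma(B,x)$ by reading a final choice $(z,a_z)$, if there is one, as $(z,z)$. This is a choice sequence of $G[W]$, and it covers exactly the agents in $R(B,x)$. Let $D$ be the set of visited agents outside $R(B,x)$; we say that they are \emph{set aside}. Finally, all visited agents are removed from $W$, and their edges are removed from $M$.

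\begin{lem}\label{lem:clearing}
After a clearing step, $M$ is again a perfect pairing of $G[W]$, and $D$ is a union of two-agent pairs of $\mu$. Let $Q$ be a perfect pairing of $G[W]$, where $W$ is taken before the step. Then $\tau$ withstands $Q$. If $\tau\subseteq Q$, then $Q$ pairs the agents of $D$ with one another, without self-loops.
\end{lem}
\begin{proof}
The visited vertices of $G'$ form special pairs. The visited agents are therefore $v$, the ends of some edges of $M$ that are not self-loops, and at most one vacant agent. The set $R(B,x)$ consists of $v$ and special pairs, one of which contains $x$. This gives the first sentence.

Replace each self-loop of $Q$, say at $z$, by the edge $za_z$. The resulting pairing of $G'$ covers all agents and does not cover $u$, the only vertex that is old for $B$. By Lemma \ref{lem:withstand}(a), $\sigma(B,x)$ withstands this pairing, and so $\tau$ withstands $Q$.

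Suppose that $\tau\subseteq Q$. Lemma \ref{lem:structure}(c), applied when the search stops, gives $D=C\cup A\cup F_1\cup\dots\cup F_r$. Every agent $z\in D\setminus A$ is finished. It has no self-loop in $G$, since otherwise the search would have stopped while $z$ was examining $a_z$. All its neighbors are visited, and $Q$ uses the agents of $R(B,x)$ in the edges of $\tau$. Thus $Q$ pairs $z$ with another agent of $D$. Each $F_i$ is odd and has no neighbor in $D\setminus(A\cup F_i)$, so it sends an edge of $Q$ to $A$. Since $|A|=r$, these edges cover $A$.
\end{proof}

Algorithm \ref{alg:main} combines the two kinds of steps. By Lemma \ref{lem:clearing}, the special edges in line \ref{line:H} form a perfect pairing of $H$.

\begin{algorithm}[ht]
\caption{Blossom Trading Cycles Algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\Require A matching $\mu$ and strict preferences $(\succ_i)_{i\in N}$
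\Ensure An efficient matching that equals or Pareto dominates $\mu$
\State Construct $G$; set $W\gets N$ and $M\gets\mu$; let $\sigma$ be the empty sequence
\While{some agent of $W$ has a self-loop in $G$}
  \State Perform a clearing step and append its output to $\sigma$
\EndWhile
\State Let $H$ be the subgraph of $G$ induced by the agents not covered by $\sigma$, with its self-loops deleted and with the pairs of $\mu$ as special edges\label{line:H}
\State Search all of $H$, starting with every vertex unvisited
\State Let $X$ be the vertex set of $H$, and make the free blossoms live
\While{$X\neq\emptyset$}
  \State Perform a trading step and append its output to $\sigma$
\EndWhile
\State \Return $\sigma$ and the matching $\nu$ formed by its edges
\end{algorithmic}
\end{algorithm}

For the running time we use the incremental tree set union of \citet{gabow1985}. It maintains a partition of a rooted tree into subtrees under three operations: adding a leaf as a singleton set; \emph{linking} a vertex, which merges its set with that of its parent; and \emph{finding} the topmost vertex of the set that contains a given vertex. On a word RAM, any on-line sequence of $q$ operations on a tree with at most $p$ vertices takes deterministic $O(p+q)$ time.

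\begin{prop}\label{prop:time}
Algorithm \ref{alg:main} can be implemented to run in deterministic $O(L)$ time.
\end{prop}
\begin{proof}
First, consider the searches. A blossom is stored through its base, its stem, its status and its list of children. The only operation that needs explanation is finding the free blossom, if any, that contains a given visited vertex. We grow a tree in which the parent of $b(K)$ is $s(K)$, and the parent of $s(K)$ is the vertex whose examination opened $K$. For an outermost call of \Grow, the parent of $s(K)$ is a dummy root. When $B$ is closed, we link $b(K)$ and $s(K)$ for each child $K$ of $B$. Then every vertex of $B$ other than $b(B)$ has been linked, and its parent lies in $B$ by Lemma \ref{lem:search}(d). The sets are therefore the maximal closed blossoms, each with its base on top, and singletons. A vertex lies in a free blossom exactly when a find returns the base of that blossom.

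The graphs $G'$ are not built explicitly. A scanning agent skips its neighbors outside $W$, and the at most three added vertices that get visited are created when needed. Every agent visited in a clearing step leaves $W$, and each step visits at least one agent. Thus one tree with $O(n)$ vertices serves all clearing steps, and they read each adjacency list at most once. The agent $i$ is found with a cursor in the list of agents with self-loops, which advances when its agent has left $W$. The search of $H$ reads each list at most once more. All searches together take $O(L)$ time.

A sequence $\sigma(B,x)$ is computed from the pointers $\from(\cdot)$ in time proportional to one plus its length. The whole output has at most $n$ choices, so this takes $O(n)$ time in total.

Next, consider the trading steps. Call a blossom \emph{destroyed} once its base has left $X$. By Lemma \ref{lem:structure}(b), the blossoms that become live in a step are the undestroyed children of the blossoms destroyed in it. Updating the live family therefore takes $O(n)$ time in total. A vertex lies in a live blossom exactly when it belongs to $X$ and is not the stem of a live blossom, which can be checked in constant time. The union of the live blossoms only shrinks. Hence all values $t(B)$ can be computed with one advancing cursor in the list of each stem.

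To find cycles, we keep a stack of live blossoms, each pointing to the next. If it is empty, we push any live blossom. Otherwise we determine the blossom to which the top one points. If that blossom is not on the stack, we push it. If it is, we pop the resulting cycle and perform the trading step. The pointers between the blossoms remaining on the stack stay valid, again because the union of the live blossoms only shrinks. Each blossom is pushed at most once, so there are $O(n)$ iterations. Each of them asks at most once for the live blossom containing a given vertex.

Finally, we answer these $O(n)$ queries by a standard interval-splitting method \citep[see][]{gabow1985}. Order the vertices of each blossom $B$ recursively: first $b(B)$, and then, for each child $K$, the stem $s(K)$ followed by the vertices of $K$. Concatenate these orders over the initially live blossoms. Every blossom is then an interval that starts at its base. Mark a base when its blossom becomes live. The base of a live blossom is its only marked vertex, so a query asks for the last mark at or before a given position.

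Divide the positions into groups of $\lceil\frac12\log_2 n\rceil$ and store the marks of each group in one word. A table built in $O(n)$ time then answers queries within a group in constant time. Cut the sequence of groups into intervals, starting a new interval at each group that has a mark, and let every group point to a record of the ends of its interval. This gives the nearest earlier group with a mark in constant time. When a group receives its first mark, we split its interval and give the smaller part a new record. Each of the $O(n/\log n)$ groups changes its record $O(\log n)$ times. All marks and queries therefore take $O(n)$ time.
\end{proof}

Combining Lemmas \ref{lem:certificate}, \ref{lem:trading} and \ref{lem:clearing} with Proposition \ref{prop:time} gives our main result.

\begin{thm}\label{thm:main}
Let preferences be strict, and let $\mu$ be any matching, possibly with single agents and unacceptable partners. In deterministic $O(L)\subseteq O(n^2)$ time on a word RAM, the blossom trading cycles algorithm returns an efficient matching $\nu$ such that $\nu(i)\succeq_i\mu(i)$ for every agent $i$. In particular, $\mu$ is efficient if and only if $\nu=\mu$. Moreover, $\nu$ is the result of a serial dictatorship over the admissible matchings, in an order computed by the algorithm.
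\end{thm}
\begin{proof}
Each step outputs a nonempty choice sequence of $G$ on agents that were not covered before, and the algorithm ends when all agents are covered. Hence $\nu$ is admissible.

Let $Q$ be an admissible matching. By Lemma \ref{lem:clearing} and induction, the following holds during the first loop, as long as $Q$ contains all choices made so far: $Q$ contains a perfect pairing of $G[W]$, and it pairs the agents set aside with one another without self-loops. The output of the next clearing step then withstands $Q$. When the loop ends, no agent of $W$ has a self-loop. If $Q$ still contains all choices, it therefore contains a perfect pairing of $H$. During the second loop, as long as $Q$ contains all choices made so far, it contains a perfect pairing of $H[X]$. The output of the next trading step then withstands $Q$ by Lemma \ref{lem:trading}.

Thus $\sigma$ withstands every admissible matching, and Lemma \ref{lem:certificate} applies. If $\nu=\mu$, then $\mu$ is efficient, and otherwise $\nu$ Pareto dominates $\mu$. The time bound is Proposition \ref{prop:time}.
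\end{proof}

The theorem also applies to the problem of finding a largest efficient matching, which \citet{abraham2004} solved through weighted matching. Agent $j$ is \emph{acceptable} to $i$ if $j\succ_i i$. Let $m$ be the total length of the lists of acceptable agents.

\begin{cor}\label{cor:maximum}
Let preferences be strict. From any maximum-cardinality matching in the graph of mutually acceptable pairs, an efficient matching of the same size in that graph can be computed in $O(n+m)$ time.
\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} to the given matching $\mu$, for which $L\le n+m$. We have $\nu(i)\succeq_i\mu(i)\succeq_i i$ for every $i$. Thus all pairs of $\nu$ are mutually acceptable, and every agent who has a partner under $\mu$ has one under $\nu$.
\end{proof}

A recent preprint \citep{openai2026} finds a maximum-cardinality matching in a simple graph with $n$ vertices and $m$ edges in $(n+m)^{1+o(1)}$ time, with success probability at least $2/3$. Corollary \ref{cor:maximum} transfers these guarantees to largest efficient matchings of mutually acceptable agents.

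In terms of $n$, the bound of Theorem \ref{thm:main} cannot be lowered, even for the test alone.

\begin{prop}\label{prop:lower}
For $n\ge4$, every deterministic algorithm that decides whether a matching is efficient reads at least $\binom{\lfloor n/2\rfloor}{2}$ entries of the preference lists on some input.
\end{prop}
\begin{proof}
Let $k=\lfloor n/2\rfloor$, and take agents $p_1,\dots,p_k,q_1,\dots,q_k$ with $\mu(p_i)=q_i$. If $n$ is odd, add a single agent who likes being single best. Above $p_j$, agent $q_j$ ranks exactly the $p_i$ with $i\ne j$. Above $q_i$, agent $p_i$ ranks exactly the $p_j$ with $j<i$ and the $q_j$ with $j>i$. An admissible matching pairs every $q_j$ with some $p_i$ such that $i\le j$, and so it equals $\mu$. Hence $\mu$ is efficient.

For $j<i$, exchange the entries $p_j$ and $q_j$ in the list of $p_i$. Then forming the pairs $p_iq_j$ and $p_jq_i$ is a Pareto improvement. These $\binom k2$ exchanges involve disjoint pairs of entries, and on the original input the algorithm must read an entry of each pair.
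\end{proof}

Our results do not cover ties. With ties, the problem includes maximum-cardinality matching. Given a graph, let every agent be indifferent among its neighbors, prefer them to being single, and rank all other agents below being single. If $\mu$ leaves everyone single, an efficient admissible matching has no augmenting path and is therefore a maximum matching. A version of Theorem \ref{thm:main} with ties would thus give a linear-time algorithm for maximum matching in general graphs.

\end{document}
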